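\documentclass[journal,final]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{Consensus from Relative Measurements with Unknown Control Directions: The Optimal Peak of Noninvasive Protocols under Rooted Switching Topologies Is $2^{N+o(N)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large the transient must be when $N$ single-integrator agents with unknown, non-identical control directions seek consensus, and each agent measures only the weighted sum of its positions relative to its neighbors. Protocols are deterministic and must succeed under every uniformly rooted time-varying digraph, with bounded measurable weights and an unknown connectivity period. A protocol is noninvasive if an agent applies no input while its measurement is zero. For such protocols and constant gains, the smallest achievable worst-case amplification of the initial disagreement is $2^{N\pm O(\log^2N)}$. The lower bound allows labels, a common clock, unlimited memory and known gain magnitudes. The upper bound is attained by an explicit law for labeled agents whose feedback gains are $\pm1$. If $N\ge4$ and the gain magnitudes may vary in time, however slightly, then every protocol, noninvasive or not, has an infinite worst-case peak from some initial state. In contrast, if only uniformly strongly connected topologies have to be handled, the peak can be made independent of $N$, even for gain magnitudes that vary in a known range.
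\end{abstract}

\begin{IEEEkeywords}
Unknown control directions, consensus, switching topologies, relative measurements, fundamental limitations.
\end{IEEEkeywords}

\section{Introduction}
Consensus of single integrators with known control directions is well understood. The linear protocol succeeds as soon as the switching graph contains a spanning tree jointly over intervals of some fixed length \cite{ren,moreau}. Each agent needs one signal, the weighted sum of its positions relative to its neighbors, and the disagreement never exceeds its initial value.

When the sign of the high-frequency gain is unknown, a controller has to search for it. The standard tools are Nussbaum gains \cite{nussbaum}, a search through candidate controllers \cite{martensson} and nonlinear PI control \cite{ortega}. Network designs exist for identical signs \cite{chen14}, for non-identical signs \cite{peng,psillakis18} and for switching between balanced strongly connected graphs \cite{psillakis17}.

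Wang, Psillakis and Sun \cite{source} extended the nonlinear PI method to unbalanced switching topologies with a jointly strongly connected basis. For single integrators with gains $b_i$, their proof gives
\begin{equation}\label{eq:source}
x_i^2(t)\le x_i^2(0)+4(\pi+1/|b_i|),
\end{equation}
a bound in which neither the topology nor the number of agents appears. Later papers treat time-varying weights with reciprocity \cite{wang20}, switching graphs with a joint spanning tree \cite{wang19}, and high-order nonlinear agents on a fixed graph with a spanning tree \cite{gwang}. The laws of \cite{psillakis18,source,gwang} feed back the agent's own state, so every agent can observe the effect of its own input. An agent that has only the relative signal cannot tell that effect from a motion of its neighbors or a change of the weights.

This leads to the question studied here. Suppose that both the measurement and the connectivity are reduced to what suffices for known control directions. Is a bound that does not depend on the topology, such as \eqref{eq:source}, still possible, and how large must it be?

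There are three contributions. They concern deterministic protocols that reach consensus under all uniformly rooted topologies, with no knowledge of the weights or of the connectivity period.

First, for constant gains, every noninvasive protocol amplifies the disagreement by at least $2^{N-O(\log^2N)}$ in the worst case (Theorem~\ref{th:lower}). Noninvasive means that an agent applies no input while its relative signal vanishes, a property shared by the linear protocol and by the single-integrator law of \cite{source}. Second, an explicit noninvasive protocol for labeled agents has amplification $O(N2^N)$ (Theorem~\ref{th:upper}). The optimal peak is therefore the number of sign patterns, up to a subexponential factor. Third, if $N\ge4$ and the gain magnitudes may fluctuate, no protocol at all has a bound that is uniform over topologies and fluctuations (Theorem~\ref{th:varying}). Neither obstruction arises if only uniformly strongly connected topologies have to be handled (Theorem~\ref{th:strong}). With relative measurements, the strong connectivity assumed in \cite{psillakis17,source} thus marks a real boundary.

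We know of no earlier lower bound on the transient for this problem. Exponential lower bounds are known for learning to control one linear system \cite{hazan,tsiamis}, but they come from the internal dynamics of the plant. Here the plants are decoupled integrators. Several of our tools are borrowed. Assigning different frequencies to different gains is a known device in designs with several Nussbaum functions \cite{ye,huang}. Lemma~\ref{lem:waves} uses the shift invariance behind the protocol sequences of \cite{massey}. The use of Ramsey's theorem in Lemma~\ref{lem:pulses} is modeled on lower bounds in distributed computing \cite{naor}, and Theorem~\ref{th:strong} uses the geometric sweeps of linear search \cite{beck}.

Section~\ref{sec:prelim} states the lemmas and the problem. Section~\ref{sec:main} proves the four theorems. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} lists the cases that remain open.

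\textbf{Notations:} The spread of $x\in\mathbb R^N$ is $\Delta(x)=\max_ix_i-\min_ix_i$. We write $s^\pm=\max\{\pm s,0\}$. We often use that the maximum of finitely many absolutely continuous functions has, almost everywhere (a.e.), the derivative of any function attaining it.

\section{Problem formulation and preliminaries}\label{sec:prelim}

\subsection{Preliminaries}
A \emph{topology} is a family of measurable weights $a_{ik}:[0,\infty)\to[0,1]$ with $a_{ii}=0$. Agent $k$ is a neighbor of agent $i$ at time $t$ if $a_{ik}(t)>0$. The bound $1$ is a normalization, and Theorems~\ref{th:upper} and \ref{th:strong} hold for any bounded weights. The \emph{relative signal} of agent $i$ is
\begin{equation}\label{eq:e}
e_i(t)=\sum_{k=1}^Na_{ik}(t)\big(x_i(t)-x_k(t)\big).
\end{equation}

\begin{definition}
A topology is \emph{uniformly rooted} if there are $T,\delta>0$ such that, for every $t\ge0$, the digraph with edge set $\{(k,i):\int_t^{t+T}a_{ik}\ge\delta\}$ has a directed spanning tree. It is \emph{uniformly strongly connected} if $T,\delta$ can be chosen so that these digraphs are strongly connected.
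\end{definition}

\begin{remark}\label{rem:prefix}
The topologies of \cite[Assumption~1]{source} are uniformly strongly connected. Since $T$ is not prescribed, arbitrary weights on a bounded interval are the beginning of a uniformly strongly connected topology: continue them by the complete graph.
\end{remark}

The first lemma says that wrong signs can prevent consensus only by making the state unbounded.

\begin{lemma}\label{lem:bounded}
Let $g_1,\dots,g_N$ be nonzero constants of any signs, and let the topology be uniformly rooted. If a solution of $\dot x_i=-g_ie_i$, $i=1,\dots,N$, is bounded on $[t_0,\infty)$, then all $x_i$ converge to a common limit.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bounded}.
\end{proof}

\begin{lemma}\label{lem:waves}
Let $\varphi_i(\tau)=(-1)^{\lfloor2^i\tau\rfloor}$. For all shifts $s_1,\dots,s_N\in\mathbb R$ and signs $c_1,\dots,c_N\in\{\pm1\}$, every interval $[\tau_0,\tau_0+1)$ contains an interval $[\tau_1,\tau_2)$ of length at least $2^{-N}/(N+1)$ on which $\varphi_i(\tau-s_i)=c_i$ for all $i$.
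\end{lemma}
\begin{proof}
See Appendix~\ref{app:waves}.
\end{proof}

The next lemma is an inequality of Brascamp--Lieb type. It forces a chosen symbol to occur among $r$ random symbols, while these behave almost as if they were independent.

\begin{lemma}\label{lem:hide}
Let $N\ge2$ and $\theta=1-1/N$, and let $r=O(\log N)$ be the least positive integer with
\begin{equation}\label{eq:r}
2048\,Nr^2(3/4)^r\le1.
\end{equation}
Let $Q$ be a set with four elements and let $\star\in Q$. There is a random vector $X\in Q^r$ that always has a coordinate equal to $\star$ and satisfies
\begin{equation}\label{eq:hide}
\mathbb E\prod_{j=1}^rf_j(X_j)^\theta\le\prod_{j=1}^r\Big(\frac14\sum_{q\in Q}f_j(q)\Big)^\theta
\end{equation}
for all functions $f_j:Q\to[0,\infty)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hide}.
\end{proof}

\subsection{Problem formulation}
The agents have positions $x_i\in\mathbb R$ and obey
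\begin{equation}\label{eq:plant}
\dot x_i=b_iu_i,\qquad i=1,\dots,N.
\end{equation}
We put $U_i(t)=\int_0^tu_i(s)\,ds$. Two models for the unknown gains are considered.

\begin{assumption}\label{as:const}
Each $b_i$ is a nonzero constant.
\end{assumption}

\begin{assumption}\label{as:vary}
Each $b_i(\cdot)$ is measurable, has constant sign and satisfies $1\le|b_i(t)|\le\kappa$.
\end{assumption}

Both include the \emph{unit gains} $b\in\{\pm1\}^N$.

\begin{definition}
A \emph{controller} is a map $\mathcal C$ from locally bounded measurable signals to locally integrable inputs that is causal: if $s=s'$ a.e.\ on $[0,t]$, then $\mathcal Cs=\mathcal Cs'$ a.e.\ on $[0,t]$. A \emph{protocol} is a list $\mathcal C_1,\dots,\mathcal C_N$ of controllers. A \emph{run} on $[0,t_1]$ or $[0,\infty)$ consists of a topology, gains and an absolutely continuous $x$ satisfying \eqref{eq:e}, \eqref{eq:plant} and $u_i=\mathcal C_ie_i$.
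\end{definition}

The controllers may differ from each other and may use $N$, the time and the whole past of their own signal. No continuity is required.

\begin{definition}\label{def:adm}
A protocol is \emph{admissible} if, for unit gains and every uniformly rooted topology, each run on an interval $[0,t_1]$, $t_1\ge0$, extends to $[0,\infty)$, and each run on $[0,\infty)$ satisfies $\Delta(x(t))\to0$. It is \emph{noninvasive} if $\mathcal C_is=0$ a.e.\ on every interval on which $s=0$ a.e.
\end{definition}

The objective is to minimize the \emph{worst-case peak} of an admissible protocol,
\begin{equation}\label{eq:peak}
\Gamma(D)=\sup\frac{\Delta(x(t))}{D},\qquad D>0.
\end{equation}
The supremum is over all $t\ge0$ and all runs with unit gains, a uniformly rooted topology and $\Delta(x(0))\le D$. By Remark~\ref{rem:prefix}, it may equally be taken over runs on bounded intervals with arbitrary weights.

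For the lower bounds we prescribe the signals first and find the topology afterwards.

\begin{lemma}\label{lem:realize}
Fix an initial state, gains and signals $s_i$, and define $x$ by \eqref{eq:plant} with $u_i=\mathcal C_is_i$. Suppose that whenever $s_i(t)>0$ some agent is at least $s_i(t)$ below $x_i(t)$, and whenever $s_i(t)<0$ some agent is at least $|s_i(t)|$ above $x_i(t)$. Then some topology makes $x$ a run with $e_i=s_i$ for all $i$.
\end{lemma}
\begin{proof}
When $s_i(t)\ne0$, let $k$ be the first such agent and put $a_{ik}=s_i/(x_i-x_k)\in(0,1]$. Set all other weights to zero.
\end{proof}

Signals satisfying the hypothesis of Lemma~\ref{lem:realize} are called \emph{realizable}. In constructing runs with a large spread, admissibility is used only through the next lemma.

\begin{lemma}\label{lem:respond}
Let $N\ge3$. Consider an admissible protocol in which every $U_k$ is bounded under the identically zero signal. If agent $i$ receives a signal that is eventually equal to a nonzero constant, then $U_i$ is unbounded.
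\end{lemma}
\begin{proof}
See Appendix~\ref{app:respond}.
\end{proof}

Fix $h,\gamma>0$ and a word $w=w_1\cdots w_k$ in the letters $+$ and $-$, identified with $\pm1$. To \emph{play} $w$ to agent $i$ means to give it $k$ successive pulses, and the zero signal at all other times. Pulse $j$ has the constant value $w_j\gamma$. It begins at a chosen time and ends when $|U_i|$ first reaches $jh$. For a noninvasive protocol, $|U_i|\le jh$ during pulse $j$ and the agent rests between pulses. The pulses can be timed so that a clock is of no use to the agents.

\begin{lemma}\label{lem:pulses}
Let $N\ge3$, let the protocol be admissible and noninvasive, and fix $h,\gamma>0$ and an integer $L$. There are an infinite increasing sequence $\mathcal T$ of times and functions $F_i$, from nonempty words of length at most $L$ to $\{\pm1\}$, with the following property. If such a word $w$ is played to agent $i$ with any increasing starting times from $\mathcal T$, then each pulse ends before the next element of $\mathcal T$, and at the end
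\begin{equation}\label{eq:F}
U_i=F_i(w)\,|w|\,h,
\end{equation}
where $|w|$ is the length of $w$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pulses}.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Consensus algorithm design for constant gains}
Agent $i$ chooses the sign of its feedback from the largest value that the integral of its own input has reached. It needs its label $i$ but not $N$.

\begin{theorem}\label{th:upper}
Let Assumption~\ref{as:const} hold, let $\varepsilon>0$, and apply
\begin{align}
u_i(t)&=(-1)^{\lfloor2^i\log_2R_i(t)\rfloor}\,e_i(t),\label{eq:law}\\
R_i(t)&=\max\Big\{\varepsilon,\ \max_{0\le s\le t}|U_i(s)|\Big\}.\label{eq:R}
\end{align}
For every topology and initial state there is a unique run on $[0,\infty)$. Each sign in \eqref{eq:law} changes finitely often, and
\begin{equation}\label{eq:upper}
\min_kx_k(0)-\rho\le x_i(t)\le\max_kx_k(0)+\rho,
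\end{equation}
where
\[
\rho=\max\Big\{2\varepsilon\max_k|b_k|,\ 3(N+1)2^N\Delta(x(0))\Big\}.
\]
If the topology is uniformly rooted, all $x_i$ converge to a common limit.
\end{theorem}

\begin{proof}
The sign in \eqref{eq:law} changes exactly when $R_i$ reaches a new point of the form $2^{n/2^i}>\varepsilon$, $n\in\mathbb Z$. A bounded set contains finitely many such points. Between sign changes the closed loop is linear. Since $|u_i|=|e_i|$, both $x$ and the $U_i$ grow at most exponentially. Hence sign changes do not accumulate, and there is a unique run on $[0,\infty)$.

Let $M(t)=\max_ix_i(t)$, $m(t)=\min_ix_i(t)$ and $D=\Delta(x(0))$, and put
\[
P_i(t)=|b_i|R_i(t)=\max\Big\{\varepsilon|b_i|,\ \max_{s\le t}|x_i(s)-x_i(0)|\Big\}.
\]
Apply Lemma~\ref{lem:waves} with $s_i=\log_2|b_i|$, $c_i=-\operatorname{sign}b_i$ and $\tau_0=\log_2(\rho/2)$. Put $\rho_1=2^{\tau_1}$ and $\rho_2=2^{\tau_2}$. Then
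\begin{equation}\label{eq:window}
\dot x_i=-|b_i|e_i\quad\text{whenever }\rho_1\le P_i<\rho_2.
\end{equation}
Moreover $P_i(0)\le\rho/2\le\rho_1<\rho$ and
\[
\rho_2-\rho_1>\frac{\rho_1\ln2}{(N+1)2^N}\ge\frac{3\ln2}{2}D\ge D.
\]

Consider the maximal initial interval on which all $P_i<\rho_2$. If $M(t)>M(0)+\rho_1$ there, an agent attaining the maximum has $P_i>\rho_1$ and $e_i\ge0$. By \eqref{eq:window}, $\dot M\le0$ at almost all such times. Hence $M\le M(0)+\rho_1$, and likewise $m\ge m(0)-\rho_1$. It follows that $P_i\le\rho_1+D<\rho_2$ for all $i$, so by continuity the interval is $[0,\infty)$. This proves \eqref{eq:upper}.

Since each $R_i$ is bounded, the signs in \eqref{eq:law} are eventually constant. They need not all be correct, but Lemma~\ref{lem:bounded} applies and gives the last assertion.
\end{proof}

\subsection{Lower bound for constant gains}

\begin{theorem}\label{th:lower}
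Let $N\ge3$ and let $r$ be as in Lemma~\ref{lem:hide}. Every admissible noninvasive protocol satisfies, for every $D>0$,
\begin{align}
\Gamma(D)&\ge2^{\lfloor N/2\rfloor+1}-2,\label{eq:low1}\\
\Gamma(D)&\ge\frac{2^N}{32N^2(2N)^{4r}}=2^{N-O(\log^2N)}.\label{eq:low2}
\end{align}
\end{theorem}

A positive signal can be maintained as long as some other agent lies below. An agent that answers it by moving upwards enlarges the spread, and so makes room for longer negative pulses to other agents. The process continues as long as some agent moves the wrong way. Fixing in advance which agents receive which sign gives \eqref{eq:low1}. For \eqref{eq:low2} the signals must depend on $b$, and Lemma~\ref{lem:hide} keeps the agents from exploiting this dependence.

\begin{proof}
In both parts, pulses are played one at a time, starting at successive elements of the sequence $\mathcal T$ of Lemma~\ref{lem:pulses}. All agents but one are therefore at rest at any time, and \eqref{eq:F} applies to every agent.

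\emph{Proof of \eqref{eq:low1}.} Let $0<h<D$, $\gamma=D-h$ and $L=K=2^{\lfloor N/2\rfloor}-1$. Start a set $A$ of $\lfloor N/2\rfloor$ agents at $D$ and the set $B$ of the others at $0$. Write $+^k$ and $-^k$ for the constant words of length $k$. We require, for $1\le k\le K$,
\begin{align*}
b_iF_i(+^k)&=+1\quad\text{for some }i\in A,\text{ if $k$ is odd},\\
b_iF_i(-^k)&=-1\quad\text{for some }i\in B,\text{ if $k$ is even}.
\end{align*}
Each condition excludes a fraction at most $2^{-\lfloor N/2\rfloor}$ of $\{\pm1\}^N$, so some $b$ satisfies all of them.

At step $k$, take an agent $i$ given by the $k$th condition, and play those pulses of its constant word of length $k$ that it has not yet received. It ends at $D+kh$ if $k$ is odd and at $-kh$ if $k$ is even. During an odd step it stays at or above $D-kh$, while an agent of $B$ rests at $-(k-1)h$. During an even step it stays at or below $kh$, while an agent of $A$ rests at $D+(k-1)h$. The distance is at least $\gamma$ in both cases, so the signals are realizable. The final spread is at least $D+(2K-1)h$. Letting $h\to D$ gives \eqref{eq:low1}.

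\emph{Proof of \eqref{eq:low2}.} Put
\[
K=\Big\lfloor\frac{2^N}{16N(2N)^{4r}}\Big\rfloor.
\]
If $K=0$, the claim follows from $\Gamma(D)\ge1$. So let $K\ge1$, which implies $4r<N$. Apply Lemma~\ref{lem:pulses} with $h=\gamma=D/(2N)$ and $L=N+K$, and measure positions and signals in units of $h$. Agent $i$ starts at $2i$.

\emph{Step 1: a random choice of words.} For each $b\in\{\pm1\}^N$ we define a random process with at most $K$ rounds. It keeps a word $w_i$ for each agent and a pair of integers $z=(m,M)$. Initially the words are empty and $z=(2,2N)$. Define
\[
c=\frac{m+M}2,\qquad \ell_i(z)=\min\{M-2i,\ 2i-m\}-1.
\]
Agent $i$ is \emph{upper}, with $d_i=+$, if $2i\ge c+1$. It is \emph{lower}, with $d_i=-$, if $2i\le c-1$. At most one agent is neither. A round proceeds as follows.
\begin{enumerate}
\item[(a)] Extend every word with $|w_i|<\ell_i$ to length $\ell_i$ by independent uniform letters.
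\item[(b)] Call an upper or lower agent \emph{ready} if $|w_i|=\ell_i$ and $b_iF_i(w_id_id_i)=d_i$. If there are fewer than $r$ ready upper agents and fewer than $r$ ready lower agents, the process \emph{fails} and stops.
\item[(c)] Otherwise select, by a fixed rule, a \emph{group} of $r$ ready agents with a common value $d$ of $d_i$. Append two letters to each of their words, drawn as in Lemma~\ref{lem:hide} with $Q=\{+,-\}^2$ and $\star=dd$. The first member that receives $dd$ is the \emph{mover}. Increase $M$ by one if $d=+$, and decrease $m$ by one if $d=-$.
\end{enumerate}
No word becomes longer than $L$, and each $\ell_i$ is nondecreasing along the process.

Call agent $i$ \emph{ahead} if $|w_i|>\ell_i$. The word of such an agent does not change. Consider a member $i$ of an upper group selected at $(m,M)$. From $2i\ge c+1$ we get $2i-m\ge M-2i+2$. Hence its word receives the length
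\begin{equation}\label{eq:length}
\ell_i+2=M-2i+1\le2i-m-1.
\end{equation}
It is ahead while the upper end of $z$ equals $M+1$, and by \eqref{eq:length} it ceases to be ahead when that end becomes $M+2$. Lower groups behave symmetrically. Agents $N$ and $1$ are ahead from the start until the first upper and the first lower round, respectively. We regard them as the initial upper and lower group and mover. Then, at the start of each round, the agents that are ahead are exactly the members of the latest upper group and the latest lower group. There are at most $2r$ of them, and they include the two latest movers.

\emph{Step 2: $K$ completed rounds give a run.} In each round, play to the mover those letters of its new word that it has not yet received. The other words are only stored. We claim that the signals are realizable, and that after each round the latest upper mover rests at $M$ and the latest lower mover rests at $m$.

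This holds initially. Consider an upper round starting at $(m,M)$ with mover $i$. It was ready, so it is neither of the two latest movers, and these stay at $m$ and $M$. The pulses numbered up to $\ell_i$ keep agent $i$ in
\[
[2i-\ell_i,\ 2i+\ell_i]\subset[m+1,\ M-1],
\]
so they are realizable whatever their signs. The last two pulses are positive. By \eqref{eq:length} they keep agent $i$ at or above $m+1$, so they are realizable too. By \eqref{eq:F} and readiness, the agent ends at $2i+\ell_i+2=M+1$. Lower rounds are symmetric, which proves the claim.

After $K$ rounds the spread is at least $2N-2+K\ge K+1$ units. Hence $\Gamma(D)\ge(K+1)/(2N)$, which implies \eqref{eq:low2}. It remains to show that the process can complete $K$ rounds for some $b$.

\emph{Step 3: the probability of failure.} Suppose the process fails at $z$. At most $2r-2$ agents are ready, at most $2r$ are ahead, and at most one is neither upper nor lower. So there is a set $S$ of $N-4r$ agents, each upper or lower at $z$, with $|w_i|=\ell_i(z)$ and
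\begin{equation}\label{eq:guess}
b_i=-d_iF_i(w_id_id_i),\qquad i\in S.
\end{equation}
Call this event $E(z,S)$.

Fix $b$, $z$ and a set $S$ of $N-4r$ agents that are upper or lower at $z$ and have $\ell_i(z)\ge0$. Here $d_i$ refers to this fixed $z$. For $i\in S$ and any word $w$, extend $w$ by infinitely many independent uniform letters, and let $v$ be the prefix of length $\ell_i(z)$ of the result. Let $\pi_i(w)$ be the probability that $b_i=-d_iF_i(vd_id_i)$. Then $\pi_i(w)$ is the average of $\pi_i$ over the extensions of $w$ by any fixed number of letters. Follow
\[
Z=\prod_{i\in S}\pi_i(w_i)^\theta,\qquad\theta=1-1/N,
\]
along the process. Given the past, operation (a) does not increase its expectation, by independence and Jensen's inequality. Operation (c) does not increase it either. This is \eqref{eq:hide} with $f_i(q)=\pi_i(w_iq)$ for group members in $S$, and $f_i\equiv1$ for the other group members. Thus $Z$ is a nonnegative supermartingale. On $E(z,S)$ its final value is $1$, by \eqref{eq:guess}. Therefore
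\[
\mathbb P\big(E(z,S)\mid b\big)\le\prod_{i\in S}\pi_i(\emptyset)^\theta .
\]

Now take $b$ uniform on $\{\pm1\}^N$. The number $\pi_i(\emptyset)$ depends on $b$ only through $b_i$, and its two values add up to $1$. By concavity their $\theta$th powers have mean at most $2^{-\theta}$. Hence
\[
\mathbb P\big(E(z,S)\big)\le2^{-\theta(N-4r)}\le2^{4r+1-N}.
\]

There are at most $N^{4r}$ sets $S$. The number of the round determines $M-m$. An upper round needs $c\le2N-1$ and raises $c$ by $1/2$, while a lower round needs $c\ge3$ and lowers $c$ by $1/2$. So $2c$ is always an integer in $[4,4N]$, and at most $4NK$ pairs $z$ have to be considered. The probability of failure is thus at most
\[
4NK\,N^{4r}\,2^{4r+1-N}\le\tfrac12 .
\]
Some $b$ and some outcome of the process therefore complete all $K$ rounds.
\end{proof}

The two theorems determine the exponent of the optimal peak.

\begin{corollary}
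For $N\ge3$ and $D>0$, let $\Gamma_N^*(D)$ be the infimum of $\Gamma(D)$ over admissible noninvasive protocols. There is an absolute constant $C$ such that
\[
2^{N-C\log^2N}\le\Gamma_N^*(D)\le1+6(N+1)2^N .
\]
\end{corollary}
\begin{proof}
The lower bound is \eqref{eq:low2}. The protocol \eqref{eq:law}, \eqref{eq:R} is noninvasive, and admissible by Theorem~\ref{th:upper}. For $\varepsilon\le D$, \eqref{eq:upper} gives the upper bound.
\end{proof}

\begin{remark}\label{rem:dwell}
The weights in the proof of Theorem~\ref{th:lower} vary continuously during a pulse. Suppose that the controllers are differential equations with locally Lipschitz dynamics and outputs. By Gronwall's inequality, a run on a bounded interval then depends continuously on the weights in the $L^1$ norm, so the weights may be approximated by step functions. Appending the complete graph and repeating periodically gives a topology that satisfies \cite[Assumption~1]{source}. For admissible noninvasive protocols of this kind, \eqref{eq:low1} and \eqref{eq:low2} therefore hold even when the supremum in \eqref{eq:peak} is restricted to such topologies.
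\end{remark}

\subsection{Impossibility for time-varying gains}
The law \eqref{eq:law} relies on $U_i$ being proportional to the displacement of agent $i$. If the gain magnitudes fluctuate, this information is lost, and no other design can restore a uniform bound. The protocol in the next theorem need not be noninvasive.

\begin{theorem}\label{th:varying}
Let $N\ge4$ and $\kappa>1$. For every admissible protocol there is an initial state such that $\sup\Delta(x(t))=\infty$, where the supremum is over all $t$ and all runs on $[0,t]$ from that state with a uniformly rooted topology and gains satisfying Assumption~\ref{as:vary}.
\end{theorem}

\begin{proof}
Suppose not. By Remark~\ref{rem:prefix}, the following then holds.
\begin{itemize}
\item[(B)] For each initial state, one constant bounds the spread in all runs from that state, for all topologies and all gains satisfying Assumption~\ref{as:vary}.
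\end{itemize}

\emph{Step 1: agents come to rest.} Let $s$ be a bounded signal that vanishes after $t_0$. We show that $u_i=\mathcal C_is$ is integrable. Give $s$ to agent $i$ and zero to all others. This is realizable if two other agents start far enough above and below agent $i$. Let all gains be $1$, except that after $t_0$ we put $b_i=\kappa$ where $u_i>0$ in one run, and where $u_i<0$ in a second run. The two runs differ only in $x_i$, and the difference is $(\kappa-1)\int_{t_0}^t|u_i|$. By (B) it is bounded. In particular, Lemma~\ref{lem:respond} applies.

\emph{Step 2: a nearly extremal run.} The \emph{rest state} $y$ of a run on $[0,t]$ is the limit of $x$ when, after $t$, all signals are zero and all gains are $1$. Fix an initial state whose spread is so large that the run on $[0,0]$ has $\Delta(y)>0$. Let $H$ be the supremum of $\Delta(y)$ over all runs on bounded intervals from this state with gains in $[1,\kappa]$. By (B), $0<H<\infty$. Choose $\eta>0$ with
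\begin{equation}\label{eq:eta}
(\kappa-1)(H-11\eta)\ge18\eta,
\end{equation}
and choose such a run with $\Delta(y)>H-\eta$. Renumber the agents so that $y_3=m:=\min_ky_k$ and $y_4=M:=\max_ky_k$.

Call agent $i$ \emph{settled} at time $t$ if $\int_t^\infty|u_i|<\eta$ when its signal stays zero. Continue the run with zero signals and all gains $1$ until every agent is settled. We keep all gains at $1$, and from now on give nonzero signals only to agents $1$ and $2$, one at a time. Agents $3$ and $4$ then stay within $\eta$ of $m$ and $M$. The rest positions $y_1,y_2$ change as the run is prolonged, but the definition of $H$ forces
\begin{equation}\label{eq:trap}
m-\eta\le y_i\le M+\eta,\qquad i=1,2.
\end{equation}

\emph{Step 3: shuttling agents $1$ and $2$.} A positive or negative \emph{kick} gives a settled agent $i$ the signal $\eta$ or $-\eta$ until $\int|u_i|$ has grown by $\eta$. This takes finite time by Lemma~\ref{lem:respond}. The signal is then zero for at least one time unit and until the agent is settled again. While the signal is nonzero, $x_i$ is within $2\eta$ of the value that $y_i$ had before the kick. So a positive kick is realizable through agent $3$ if $y_i\ge m+4\eta$, and a negative kick is realizable through agent $4$ if $y_i\le M-4\eta$.

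A \emph{descent} repeats positive kicks as long as $y_i\ge m+4\eta$. An \emph{ascent} repeats negative kicks as long as $y_i\le M-4\eta$. An infinite descent would give a run with $\int|u_i|=\infty$ and, by (B), bounded $x_i$. Hence $\int u_i^+=\infty$. Raise $b_i$ to $\kappa$ wherever $u_i>0$ in this descent. This only raises $x_i$, so the same signals remain realizable, and now $x_i\to\infty$, contradicting (B). Thus descents are finite, and by symmetry so are ascents.

Perform a descent of agent $1$ and a descent of agent $2$, ending at a time $t_*$. Then perform \emph{cycles}, each an ascent followed by a descent, for agents $1,2,1,2,\dots$ in turn. Since $M-m>10\eta$, each cycle contains a kick. We obtain a run $x$ on $[0,\infty)$, which is bounded by (B). After $t_*$, for $i=1,2$:
\begin{enumerate}
\item[(i)] $x_i\le m+5\eta$ outside the cycles of agent $i$;
\item[(ii)] $x_i\ge m-3\eta$ while its signal is negative, by \eqref{eq:trap};
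\item[(iii)] each descent leads from $x_i\ge M-5\eta$ to $x_i\le m+5\eta$, so $\int u_i^-\ge H-11\eta$ over it.
\end{enumerate}

\emph{Step 4: the mirror run.} We build a second run $x'$. From time $0$ on, agents $1$ and $2$ receive the same signals as in $x$, and so they apply the same inputs. All other agents receive zero and have gain $1$; their motion is bounded by Step 1. For $i=1,2$ let $b_i'=-b_i$, with one exception. In each descent after $t_*$, put $b_i'=-\kappa$ on a subset of $\{u_i<0\}$ over which $\int|u_i|=18\eta/(\kappa-1)$. Such a subset exists by (iii) and \eqref{eq:eta}.

The offset $o_i=x_i'+x_i$ is nondecreasing. It grows by $18\eta$ in each of these descents of agent $i$ and is otherwise constant. Choose $x_1'(0)$ and $x_2'(0)$ so that $o_1(0)=0$ and $o_2(0)=9\eta$. As the cycles alternate, $o_j=o_i+9\eta$ during each ascent of agent $i$, where $\{i,j\}=\{1,2\}$. Whenever agent $i$ receives $-\eta$ after $t_*$, (i) and (ii) give
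\[
x_j'-x_i'=9\eta+x_i-x_j\ge\eta,
\]
so this signal is realizable. The negative signals before $t_*$ are realizable if agent $4$ starts far enough above. Since $x_1'$ and $x_2'$ are bounded below, all positive signals are realizable if agent $3$ starts far enough below. Hence $x'$ is a run whose gains satisfy Assumption~\ref{as:vary}. In it $x_1'-x_3'\to\infty$, which contradicts (B).
\end{proof}

\begin{remark}
Theorem~\ref{th:varying} excludes a uniform bound. It does not exclude consensus with a transient that depends on the connectivity period $T$.
\end{remark}

\subsection{Comparison with strongly connected topologies}
Under strong connectivity an agent may ignore all negative signals. Such a protocol is not admissible in the sense of Definition~\ref{def:adm}, and it escapes both lower bounds.

\begin{theorem}\label{th:strong}
Let Assumption~\ref{as:vary} hold with a known $\kappa\ge1$. Put $\lambda=\kappa+2$, let $\varepsilon>0$, and apply
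\begin{equation}\label{eq:onesided}
u_i=(-1)^{\lfloor\log_\lambda(\zeta_i/\varepsilon)\rfloor}e_i^+,\qquad\dot\zeta_i=e_i^+,\quad\zeta_i(0)=\varepsilon.
\end{equation}
For every $N$ and every topology, $\min_kx_k$ is nondecreasing and
\begin{equation}\label{eq:path}
\int_0^\infty|\dot x_i|\,dt\le\kappa\lambda^3\max\{\varepsilon,\Delta(x(0))\}.
\end{equation}
If the topology is uniformly strongly connected, all $x_i$ converge to a common limit.
\end{theorem}

\begin{proof}
Existence and uniqueness follow as in Theorem~\ref{th:upper}. An agent attaining the minimum has $e_i^+=0$, so the minimum does not decrease. Hence $x_i(t)-x_i(0)\ge-D$, where $D=\Delta(x(0))$.

In phase $n$, when $\varepsilon\lambda^n\le\zeta_i<\varepsilon\lambda^{n+1}$, agent $i$ moves in one direction, and the directions alternate with $n$. If it completes a downward phase $n$, then at that moment
\[
-D\le x_i-x_i(0)\le\kappa\varepsilon\lambda^n-(\lambda-1)\varepsilon\lambda^n=-\varepsilon\lambda^n .
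\]
Let $n_0\ge0$ be the least integer with $\varepsilon\lambda^{n_0}>D$. One of the phases $n_0$ and $n_0+1$ is downward and is never completed. So $\zeta_i\le\varepsilon\lambda^{n_0+2}\le\lambda^3\max\{\varepsilon,D\}$, and \eqref{eq:path} follows from $|\dot x_i|\le\kappa\dot\zeta_i$.

In particular, $x$ converges and each $e_i^+$ is integrable. Let $I$ be the set of agents with the largest limit. Suppose there are other agents, with limits smaller by at least $g>0$. In every interval $[t,t+T]$, some edge entering $I$ has weight of integral at least $\delta$. Differences within $I$ tend to zero, so
\[
\liminf_{t\to\infty}\int_t^{t+T}\sum_{i\in I}e_i\,ds\ge\delta g.
\]
This contradicts the integrability of the $e_i^+$.
\end{proof}

\section{Examples}\label{sec:examples}
Both examples are obtained from the formulas above, without simulation.

\emph{Case 1.} Take $N=2$, $a_{12}=1$, $a_{21}=0$, $b_1=1$, $x(0)=[0,3]^T$ and $\varepsilon=1$. Agent $2$ stays at $3$. Under \eqref{eq:law}, the sign of agent $1$ changes when $R_1$ reaches $\sqrt2,2,2\sqrt2,4,\dots$. The agent first moves away from agent $2$, turns at $-\sqrt2$, at $2$ and at $-2\sqrt2$, and then converges to $3$. Under \eqref{eq:onesided} it never moves, because $e_1<0$.

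\emph{Case 2.} Table~\ref{tab} lists bounds on the worst-case peak for unit gains and $\varepsilon\le D$. Its second column uses \eqref{eq:low1}. The constants in \eqref{eq:low2} are not optimized, and it improves on \eqref{eq:low1} only for much larger $N$.

\begin{table}[h]
\centering
\caption{Bounds on the optimal peak of noninvasive protocols}\label{tab}
\begin{tabular}{cccc}
\hline
$N$ & Rooted, & Rooted, & Strongly connected,\\
 & lower bound & upper bound & upper bound\\
\hline
$4$ & $6$ & $481$ & $28$\\
$10$ & $62$ & $67585$ & $28$\\
$20$ & $2046$ & $1.4\times10^{8}$ & $28$\\
$40$ & $2097150$ & $2.8\times10^{14}$ & $28$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
With only the relative signal available, unknown control directions cost a factor independent of $N$ under uniform strong connectivity. If all uniformly rooted topologies must be handled, the optimal cost for noninvasive protocols and constant gains is $2^{N+o(N)}$. With fluctuating gains and $N\ge4$, no deterministic protocol has a uniform bound. We have not determined the optimal peak for constant gains when agents may move under a zero signal. Our lower bounds also do not cover protocols designed for a known connectivity period or only for piecewise constant weights.

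\appendices
\section{Proof of Lemma \ref{lem:bounded}}\label{app:bounded}
\begin{proof}
Let $\Lambda=N\max_i|g_i|$, $W=\{i:g_i<0\}$ and $M=\max_ix_i$. We first show that $M$ is eventually monotone. If no agent of $W$ ever attains the maximum, $M$ is nonincreasing. Otherwise $y=M-\max_{i\in W}x_i\ge0$ vanishes at some time $t_1$. At almost all times with $y>0$ we have $\dot M\le0$, and a highest agent $i$ of $W$ has $\dot x_i=|g_i|e_i\ge-\Lambda y$. So $\dot y\le\Lambda y$ a.e., and $y=0$ after $t_1$ by Gronwall's inequality. From then on the maximum is attained in $W$, so $M$ is nondecreasing. Being bounded, $M$ tends to a limit $M^*$. Likewise $\min_ix_i$ tends to a limit $m^*$.

The shifts $x(\cdot+n)$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly to some $\bar x$, and the weights $a_{ik}(\cdot+n)$ converge weakly-$*$ in $L^\infty$ to some $\bar a_{ik}$. Passing to the limit in the integral equation gives $\dot{\bar x}_i=-g_i\bar e_i$, with $\bar e_i$ formed from $\bar a$ and $\bar x$. For each $t$, one spanning tree serves infinitely many of the shifted topologies on $[t,t+T]$. Hence $\bar a$ is uniformly rooted. Also $\max_i\bar x_i\equiv M^*$ and $\min_i\bar x_i\equiv m^*$.

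Put $y_i=M^*-\bar x_i\ge0$. Then $\dot y_i=g_i\bar e_i$ and $\bar e_i\ge-Ny_i$. If $g_i>0$, then $\dot y_i\ge-\Lambda y_i$, so $y_i$ stays positive once it is positive. If $g_i<0$, then $\dot y_i\le\Lambda y_i$, so $y_i$ stays zero once it is zero. Thus the nonempty set $I=\{i:\bar x_i(t)=M^*\}$ is constant for large $t$. For $i\in I$ we then have $\bar e_i=0$ a.e., which forces $\bar a_{ik}=0$ a.e.\ for all $k\notin I$. So eventually no edge enters $I$. The same holds for the set of agents at $m^*$. The root of a spanning tree lies in both sets, and therefore $M^*=m^*$.
\end{proof}

\section{Proof of Lemma \ref{lem:waves}}\label{app:waves}
\begin{proof}
Let $A_k$ be the set of $\tau\in[\tau_0,\tau_0+1)$ with $\varphi_i(\tau-s_i)=c_i$ for all $i\le k$. We claim that $A_k$ is a union of at most $k+1$ half-open intervals and projects bijectively onto the circle $\mathbb R/2^{-k}\mathbb Z$. This is clear for $k=0$.

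Assume it for $k-1$. The function $\varphi_k$ has period $2^{1-k}$, and the $k$th condition selects a half-open half of the circle $\mathbb R/2^{1-k}\mathbb Z$. So $A_k$ projects bijectively onto this half, and hence onto $\mathbb R/2^{-k}\mathbb Z$. The images of the intervals of $A_{k-1}$ partition the circle with at most $k$ dividing points. These cut the half circle into at most $k+1$ arcs, which proves the claim.

Thus $A_N$ has measure $2^{-N}$ and consists of at most $N+1$ intervals. Take the longest.
\end{proof}

\section{Proof of Lemma \ref{lem:hide}}\label{app:hide}
\begin{proof}
Let $\mathbb E_0$ denote expectation under the uniform law on $Q^r$, and let $n$ be the number of coordinates equal to $\star$. Then $\mathbb E_0n=r/4$ and $\mathbb E_0n^2=r(r+3)/16$. Put $p=(3/4)^r$ and $\beta=4p/(3-(r+3)p)$. By \eqref{eq:r}, $0<\beta\le2p$. Define
\[
\psi=\begin{cases}0,&n=0,\\ 1+\beta\big(\frac{r+3}4-n\big),&n\ge1.\end{cases}
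\]
With $a=1/(256N)$ and $\eta=2rp$, \eqref{eq:r} gives $\eta\le a/(4r)$. For $n\ge1$ we have $|\psi-1|\le\eta$, so $0\le\psi\le1+\eta$ everywhere. Direct computation gives
\[
\mathbb E_0\psi=1-p+\frac\beta4\big(3-(r+3)p\big)=1,\qquad\mathbb E_0(n\psi)=\frac r4 .
\]
Let $X$ have density $\psi$. It always contains $\star$. Its law is invariant under permutations of the coordinates and of the other three symbols, and $\mathbb En=r/4$. Hence each $X_j$ is uniform. Also $\mathbb E_0|\psi-1|=2\,\mathbb E_0(\psi-1)^+\le2\eta$.

In \eqref{eq:hide} we may assume that each $f_j$ has mean $1$, so that $0\le f_j\le4$. Put $v_j=\max_q(f_j(q)-1)^2$, $V=\sum_jv_j$ and $G=\prod_jf_j(X_j)^\theta$. On $(0,4]$ the second derivative of $f^\theta$ is at most $-\theta(1-\theta)/16\le-1/(32N)$. Hence
\[
f^\theta\le1+\theta(f-1)-\frac{(f-1)^2}{64N},\qquad0\le f\le4 .
\]
The mean of $f_j^\theta$ is therefore at most $1-av_j$, and $\mathbb E_0G\le e^{-aV}$.

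If $V\ge1/r$, then $\mathbb EG\le(1+\eta)e^{-a/r}\le1$.

If $V<1/r$, then $|f^\theta-1|\le|f-1|$ and the Cauchy--Schwarz inequality give
\[
\sigma:=\sum_j|f_j(X_j)^\theta-1|\le\sqrt{rV}<1 .
\]
Write $G=1+\sum_j(f_j(X_j)^\theta-1)+G_2$. Expanding the product shows $|G_2|\le e^\sigma-1-\sigma\le\sigma^2\le rV$. Since the marginals are uniform, $G-G_2$ has the same mean under both laws. Consequently
\[
\mathbb EG\le e^{-aV}+2\eta rV\le1-\frac{aV}2+\frac{aV}2=1 .
\]
This proves \eqref{eq:hide}.
\end{proof}

\section{Proof of Lemma \ref{lem:respond}}\label{app:respond}
\begin{proof}
Let the signal be $s$, with $s=\gamma$ after $t_0$. We treat $\gamma>0$, the other case being symmetric. Suppose that $U_i$ is bounded. Take all gains equal to $1$, give $s$ to agent $i$ and zero to the others, and call the resulting trajectories $\hat x_j$. They are all bounded. We can therefore start two other agents $k$ and $l$ so that $\hat x_i-\hat x_k$ and $\hat x_l-\hat x_i$ exceed $\sup|s|$ at all times. Lemma~\ref{lem:realize} gives a run on $[0,t_0]$.

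After $t_0$, use the star with center $k$ and weights $a_{ik}=\gamma/(\hat x_i-\hat x_k)$ and $a_{jk}=1$ for $j\ne i,k$. All other weights are zero. Since $a_{ik}$ is bounded away from zero, the topology is uniformly rooted. By admissibility the run extends to $[0,\infty)$, and $x_k=\hat x_k$ because $e_k\equiv0$. No agent has $i$ as a neighbor, so replacing $x_i$ by $\hat x_i$ again gives a run. In that run $x_i-x_k\ge\gamma$ forever, which contradicts admissibility.
\end{proof}

\section{Proof of Lemma \ref{lem:pulses}}\label{app:pulses}
\begin{proof}
A noninvasive protocol satisfies the hypothesis of Lemma~\ref{lem:respond}. By that lemma and causality, every pulse ends in finite time.

Put $t_1=1$, and suppose $t_1<\dots<t_n$ are chosen. There are finitely many ways to play a word of length at most $L$ to an agent with increasing starting times among these. Choose $t_{n+1}>t_n+1$ after the end of all of them. By induction, a pulse starting at $t_n$ always ends before $t_{n+1}$, so all these plays are well defined.

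For $k\le L$, color each $k$-element subset of $\{t_1,t_2,\dots\}$ by the list of the final signs of $U_i$, over all agents $i$ and all words of length $k$ played with these starting times. There are finitely many colors. Ramsey's theorem \cite{ramsey} states that, for any coloring of the $k$-element subsets of an infinite set with finitely many colors, some infinite subset has all its $k$-element subsets of one color. Apply it successively for $k=1,\dots,L$ to obtain $\mathcal T$. For starting times in $\mathcal T$, the final sign depends only on $i$ and $w$. This sign is $F_i(w)$.
\end{proof}

\end{document}
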